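# Convex Surrogate Costs for Metric Losses and Embeddings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which metric losses have convex surrogate costs of small dimension, or of bounded norm, when the estimator may exceed the least possible expected loss by a factor $D$. In both cases the answer is an embedding property of the space of labels.

Let $A$ be the squared quadratic average distortion with which the square root of the metric embeds in Hilbert space. We prove that every convex surrogate in $\mathbb R^k$ that is bounded below and calibrated within a factor $D$ satisfies $A\le CD\log 2k$. For a norm serving as its own surrogate, this is Naor's average John theorem. Conversely, every $n$-point metric has a convex surrogate of dimension $O(\log^{14}n)$ with $D=O(A)$. This determines the best factor in that dimension, for each metric, to within $O(\log\log n)$.

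For convex Lipschitz surrogates on bounded subsets of Hilbert space, worst-case embeddings take the place of average ones. In particular, a bounded complete separable metric space has such a surrogate with a distribution-free guarantee at low noise exactly when it embeds uniformly in Hilbert space. Least squares then suffices.

## 1 Introduction

Surrogate risk minimization replaces the actual loss by a cost that is easier to minimize. Our subject is the price of that replacement when the actual loss is a metric and the cost is convex. This section explains the question and the answers. Section 2 contains the definitions, section 3 the theorems and proofs, and sections 4 to 6 their consequences for classification and regression analysis.

Objects $\omega\in\Omega$ carry random labels in a metric space $(\mathcal Y,L)$. One chooses a convex set $U$, a cost $c(u,y)$ that is convex in $u\in U$, and a link $\mathcal T:U\to\mathcal Y$. One then finds $f:\Omega\to U$ of small expected cost and predicts $\mathcal Tf(\omega)$.

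Hantler [12], extending a theorem of Zhang [27], gave a pointwise condition under which this procedure is consistent on a σ-compact metric space. He lists three demands on a surrogate: it should be tractable, it should be learnable from samples, and small cost should imply small loss. His theorem concerns the third. It leaves open for which spaces the three can be met together.

The first two demands are usually expressed by limiting the size of the surrogate. One may bound the dimension of $U$ [23], or bound the radius of $U$ and the Lipschitz constant of $c$ in a Hilbert norm [21]. We treat both. We allow the limiting loss to exceed the optimum by a factor $D\ge1$. Our necessary conditions therefore apply in particular to consistent surrogates, for which $D=1$.

Dimension is governed by a number $A(\mathcal Y)$, which measures how well $\sqrt L$ embeds in Hilbert space *on average*. Let $D_k(\mathcal Y)$ be the infimum of the factors attained by convex surrogates of dimension $k$. Theorems 1 and 2 give

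$$\frac{A(\mathcal Y)}{C\log 2k}\ \le\ D_k(\mathcal Y)\ \le\ C\,A(\mathcal Y).\tag{1}$$

The first inequality holds for every space and every $k$. It requires only that the costs be convex and bounded below, and the link is arbitrary. The second holds when $\mathcal Y$ has $n$ points and $k\ge C\log^{14}n$.

Norm is governed by embeddings that separate *all* distant pairs. Theorem 3 considers the losses $\min(L,\Delta)$ for all $\Delta>0$, with the surrogate minimized to a fixed small accuracy. It identifies the best factor, up to constants depending on that accuracy, with a threshold distortion $\theta(\mathcal Y)$. Theorem 4 and Corollary 3 give qualitative forms, in terms of uniform embeddings, coarse embeddings and the Haagerup property. In each of these, the existence of any suitable convex surrogate implies the existence of a least squares one.

The general lower bounds on dimension of Ramaswamy and Agarwal [23] and of Finocchiaro, Frongillo and Waggoner [10] were developed for exact calibration. They examine the distributions sharing an optimal prediction with a given one; see [26] for a recent application. Quantitative guarantees for particular surrogates, chiefly quadratic ones, appear in [6, 21], and in [24] for inconsistent ones. Feldman, Guzmán and Vempala [9] obtain lower bounds for convex relaxations from statistical query complexity. We know of no earlier result that extracts an embedding of the label space from an arbitrary convex surrogate.

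Two geometric theorems are our closest models. Naor [18] proved that $A(X)\le C\log2k$ for every $k$-dimensional normed space $X$. This is the case $c(u,y)=\|u-y\|$ of the first inequality in (1). Our setting has no norm and no relation between the size of the cost and the metric, so a different proof is needed. Andoni, Krauthgamer and Razenshteyn [2] showed that for norms, short sketches imply embeddings. Theorem 3 is an analogue for convex surrogates and general metrics.

Our constructions give approximate, not exact, consistency. The one in Theorem 2 controls only the dimension, and we do not claim that it is well conditioned or efficiently computable.

## 2 Notation and Assumptions

Throughout, $(\mathcal Y,L)$ is a complete separable metric space with at least two points, such as the completion of a σ-compact space. Completeness and separability are needed only for the link constructed in Theorems 3 and 4. The closed ball is $B(x,r)$, and $C$ denotes universal constants. Probabilities on $\mathcal Y$ are finitely supported unless we say otherwise. For a function $h$ of $y$ we write $h(\mu)=\int h\,d\mu$, and we put $L^*(\mu)=\inf_xL(x,\mu)$.

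A *convex surrogate* consists of a nonempty convex set $U$, a cost $c:U\times\mathcal Y\to\mathbb R$ with each $c(\cdot,y)$ convex and bounded below, and a map $\mathcal T:U\to\mathcal Y$. The functions $c(u,\cdot)$ play the part of the set $\mathcal S$ in [12]. The optimal and excess costs are

$$c^*(\mu)=\inf_{u\in U}c(u,\mu),\qquad e(u,\mu)=c(u,\mu)-c^*(\mu).$$

The surrogate is *$D$-calibrated*, where $D\ge 1$, if for every $\mu$ and every sequence $u_j$,

$$e(u_j,\mu)\to0\quad\Longrightarrow\quad\limsup_jL(\mathcal Tu_j,\mu)\le D\,L^*(\mu).$$

For finite $\mathcal Y$ and $D=1$ this is the usual calibration condition. The surrogate has *dimension $k$* if $U\subset\mathbb R^k$.

The surrogate is *normalized* if $U$ is a closed convex subset of the unit ball of a Hilbert space and each $c(\cdot,y)$ is 1-Lipschitz. Any uniformly Lipschitz surrogate on a closed bounded convex subset of Hilbert space can be rescaled to this form. A *least squares* surrogate has the whole unit ball as $U$ and $c(u,y)=\frac14\|u-\Phi(y)\|^2$, where $\|\Phi(y)\|\le1$. It is normalized, and $e(u,\mu)=\frac14\|u-\Phi(\mu)\|^2$.

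A normalized surrogate *localizes from $r$ to $R$ with margin $\delta\in(0,1]$* if $L(\mathcal Tu,x)\le R$ whenever $\mu$ is carried by $B(x,r)$ and $e(u,\mu)\le\delta$.

A map $f$ from a subset of $\mathcal Y$ to a Hilbert space is *admissible* if $\|f(x)-f(y)\|^2\le L(x,y)$ for all $x,y$. For finite $Z\subset\mathcal Y$, let $A(Z)$ be the least number such that every probability $\pi$ on $Z$ has an admissible $f$ on $Z$ with

$$\iint L\,d\pi\,d\pi\le A(Z)\iint\|f(x)-f(y)\|^2\,d\pi\,d\pi .$$

Put $A(\mathcal Y)=\sup_ZA(Z)$. This is the squared quadratic average distortion of $\sqrt L$ [18, 22], for finitely supported measures. It does not matter whether $f$ is defined on $Z$ or on $\mathcal Y$, since admissible maps extend [17].

Finally, $\theta(\mathcal Y)$ is the infimum of the numbers $\theta$ such that, for each $R>0$, some admissible $f$ on $\mathcal Y$ has $\|f(x)-f(y)\|^2\ge R/\theta$ whenever $L(x,y)>R$. This is the squared threshold distortion of $\sqrt L$ [7]. Both $A$ and $\theta$ lie in $[1,\infty]$.

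## 3 Main Results

We begin with the lower bound on dimension. Calibration says nothing about the sizes of the gradients of $c$, so we shall use only their directions. We find a point at which those directions are centered and nearly isotropic, and then show that they prevent a random walk with short steps from mixing quickly over a large region. First we make calibration uniform on finite sets.

**Lemma 1.** *Suppose a convex surrogate is $D$-calibrated and $Z\subset\mathcal Y$ is finite. Then $c^*$ is continuous on the probabilities on $Z$. Moreover, for every $\epsilon>0$ there is $\eta>0$ such that, for all $u$ and all $\mu$ on $Z$,*
$$e(u,\mu)\le\eta\quad\Longrightarrow\quad L(\mathcal Tu,\mu)\le DL^*(\mu)+\epsilon .$$

*Proof.* Adding a constant, assume $c\ge0$ on $U\times Z$. If $\mu_j\to\mu$, then $\mu\le(1+o(1))\mu_j$, so $c(u,\mu)\le(1+o(1))c(u,\mu_j)$ uniformly in $u$. Hence $c^*$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous.

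The same inequality now shows that $e(u_j,\mu_j)\to0$ implies $e(u_j,\mu)\to0$. Also $L(x,\mu_j)-L(x,\mu)\to0$ uniformly in $x$. A sequence of counterexamples with $\eta\to0$ would therefore have a subsequence contradicting calibration at its limit $\mu$. □

The normalization in the next proof is that of Tyler [25] and Forster [11]. As in the median of Hettmansperger and Randles [13], we choose it simultaneously with the center.

**Lemma 2.** *Suppose $\mathcal Y$ has a $D$-calibrated convex surrogate of dimension $k$. Let $\pi$ be a probability on a finite set $Z\subset\mathcal Y$, and let $r>0$. There are $y_0\in\mathcal Y$ and a map $\Phi$ from $Z$ to a Euclidean unit ball, with $\Phi(\pi)=0$, having the following property. For each $x\in Z$ with $L(x,y_0)>(D+2)r$ there is a unit vector $w_x$ such that*
$$\langle w_x,\Phi(y)\rangle\ge\frac1{6k}\qquad\text{for all }y\in Z\cap B(x,r).$$

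*Proof.* We first smooth the cost. Take $\eta$ from Lemma 1 with $\epsilon=r$. A convex function has the same infimum on $U$ as on its relative interior. By compactness and the continuity of $c^*$, the relative interior contains a polytope $Q$ with $\min_Qc(\cdot,\mu)\le c^*(\mu)+\eta/3$ for every $\mu$ on $Z$. The costs $c(\cdot,y)$, $y\in Z$, have a common Lipschitz constant $G$ on $Q$.

For $M>0$ and $u\in\mathbb R^k$ form the Moreau envelope
$$\tilde c(u,y)=\min_{w\in Q}\big[c(w,y)+M|u-w|^2\big].$$
It is convex and continuously differentiable. Its gradient is $g(u,y)=2M(u-w)$, where $w$ is the minimizing point, and $\tilde c\le c$ on $Q$.

Let $p(u)$ be the point of $Q$ nearest to $u$. Since $|p(u)-w|\le|u-w|$ for $w\in Q$, we have $c(p(u),y)\le\tilde c(u,y)+G^2/(4M)$. Fix $M$ with $G^2/(4M)\le\eta/3$. Let $K=\{|u|\le\rho\}$ contain $Q$ in its interior. Convexity gives
$$e(p(u),\mu)\le 2\eta/3+2\rho\,|g(u,\mu)|\qquad(u\in K).$$
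Choose $0<\beta\le\eta/(6\rho)$ so small that $\langle g(u,y),u\rangle>\beta\rho$ whenever $|u|=\rho$ and $y\in Z$.

If $u\in K$, $\mu$ is carried by $Z\cap B(x,r)$ and $|g(u,\mu)|\le\beta$, then
$$L(\mathcal Tp(u),x)\le L(\mathcal Tp(u),\mu)+r\le(D+2)r.$$
So when $L(\mathcal Tp(u),x)>(D+2)r$, the convex hull of these gradients misses the closed ball of radius $\beta$. There is then a unit vector $v$ with
$$\langle v,g(u,y)\rangle>\beta\qquad\text{for all }y\in Z\cap B(x,r).\tag{2}$$

Next we choose $u$. Let $y$ have law $\pi$, and let $\xi$ be independent of $y$ and uniform in the ball of radius $\beta$ in $\mathbb R^k$. Fix $0<\varepsilon<1/k$. For $u\in K$ and a positive semidefinite matrix $\Lambda$ of trace 1, put
$$h=g(u,y)+\xi,\qquad\Lambda_\varepsilon=\Lambda+\varepsilon I,\qquad b=h\big/\sqrt{h^{\top}\Lambda_\varepsilon^{-1}h}.$$
Almost surely $h\ne0$ and $\varepsilon\le|b|^2\le1+\varepsilon$. By dominated convergence, the map
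$$(u,\Lambda)\longmapsto\Big(\mathrm{proj}_K(u-Eb),\ E\,bb^{\top}\big/E|b|^2\Big)$$
is continuous. Brouwer's theorem gives a fixed point $(u,\Lambda)$.

At this point $Eb=0$. Otherwise $|u|=\rho$ and $Eb$ would be a negative multiple of $u$, whereas $\langle b,u\rangle>0$ by the choice of $\beta$. Also $E\,bb^\top=\tau\Lambda$ for some $\tau>0$.

The unit vector $z=\Lambda_\varepsilon^{-1/2}b$ thus has mean zero. The matrix $\Gamma=E\,zz^\top$ has eigenvalues $\tau\sigma_i/(\sigma_i+\varepsilon)$, where $\sigma_1\ge\dots\ge\sigma_k$ are the eigenvalues of $\Lambda$, with unit eigenvectors $v_i$. Since $\operatorname{tr}\Gamma=1$, we have $\tau\ge1/k$. Hence
$$E\langle z,v_i\rangle^2\ge\frac1{2k}\qquad\text{whenever }\sigma_i\ge\varepsilon.\tag{3}$$
This applies to $i=1$, because $\sigma_1\ge1/k$.

Suppose $\sigma_k<\varepsilon$. Then
$$\langle z,v_1\rangle^2\le\min\Big\{1,\ \frac{2k\varepsilon|h|^2}{\langle h,v_k\rangle^2}\Big\}.$$
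Both $|h|$ and the density of $\langle h,v_k\rangle$ are bounded independently of $\varepsilon,u,\Lambda$. The expectation of the right side therefore tends to zero with $\varepsilon$, contrary to (3). So we may fix $\varepsilon$ small enough that $\sigma_k\ge\varepsilon$, and then $\Gamma\succeq I/(2k)$.

Now set
$$y_0=\mathcal Tp(u),\qquad\Phi(y)=\tfrac12\big(E_\xi z,\ E_\xi zz^\top-\Gamma\big),$$
with the Frobenius norm on matrices. Then $\Phi(\pi)=0$ and $\|\Phi\|\le\sqrt3/2$.

Given $x$ as in the statement, take $v$ from (2), and let $\tilde v$ be the unit vector in the direction of $\Lambda_\varepsilon^{1/2}v$. For $y\in Z\cap B(x,r)$ we have $\langle v,h\rangle>0$, so $0<\langle\tilde v,z\rangle\le1$. With $w_x=(\tilde v,-\tilde v\tilde v^\top)/\sqrt2$,
$$2\sqrt2\,\langle w_x,\Phi(y)\rangle=E_\xi\big[\langle\tilde v,z\rangle-\langle\tilde v,z\rangle^2\big]+\tilde v^\top\Gamma\tilde v\ \ge\ \frac1{2k}.$$
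Since $4\sqrt2<6$, the lemma follows. □

Lemma 2 can be applied only to walks that rarely take long steps. To obtain one, we damp each edge exponentially in its length and pass to the Doob transform.

**Lemma 3.** *Suppose $\mathcal Y$ has a $D$-calibrated convex surrogate of dimension $k$. Let $\pi$ have full support on a finite set $Z\subset\mathcal Y$. Let $a(x,y)\ge0$ be symmetric weights on pairs of distinct points of $Z$ such that*
$$\operatorname{Var}_\pi f\le\tfrac12\sum_{x,y}a(x,y)(f(x)-f(y))^2\qquad\text{for all }f:Z\to\mathbb R.\tag{4}$$
*Then*
$$\iint L\,d\pi\,d\pi\le CD\log(2k)\sum_{x,y}a(x,y)L(x,y).$$

*Proof.* We may assume $|Z|\ge2$. Put $s_0=\sum a(x,y)L(x,y)>0$ and $s=9s_0$. Define a self-adjoint operator on $L^2(\pi)$ by
$$Hf(x)=\frac1{\pi(x)}\sum_ya(x,y)\big(f(x)-e^{-L(x,y)/s}f(y)\big).$$
By (4), $\langle f,Hf\rangle\ge\operatorname{Var}_\pi|f|$. Also $\langle1,H1\rangle\le s_0/s=1/9$.

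The off-diagonal entries of $H$ are nonpositive, and (4) makes the weighted graph connected. So the least eigenvalue $\lambda_1\in[0,1/9]$ has a positive eigenfunction $\phi$ of norm one, and $\operatorname{Var}_\pi\phi\le1/9$.

We shall twice use the following consequence of Cauchy–Schwarz:
$$\pi(f\ne0)\le\tfrac12\quad\Longrightarrow\quad\operatorname{Var}_\pi f\ge\tfrac12\|f\|^2.\tag{5}$$
An eigenfunction $\chi$ for the second eigenvalue $\lambda_2$ changes sign, and we may suppose $\pi(\chi>0)\le1/2$. On $\{\chi>0\}$ we have $H\chi_+\le\lambda_2\chi_+$. Therefore
$$\lambda_2\|\chi_+\|^2\ge\langle\chi_+,H\chi_+\rangle\ge\operatorname{Var}_\pi\chi_+\ge\tfrac12\|\chi_+\|^2,$$
and $\lambda_2-\lambda_1\ge1/3$.

Put $t=3\log(162k)$ and $r=ts$. The matrix $e^{-tH}$ has nonnegative entries, so
$$P_t(x,y)=e^{\lambda_1t}\,e^{-tH}(x,y)\,\phi(y)/\phi(x)$$
is stochastic. It is reversible for $\tilde\pi=\phi^2\pi$, and its norm on the functions of mean zero in $L^2(\tilde\pi)$ is at most $e^{-t/3}$.

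For fixed $x$, the function $w=e^{L(x,\cdot)/s}$ satisfies $Hw\ge0$, by the triangle inequality. Thus $e^{-tH}w\le w$. Evaluating at $x$ gives
$$\sum_{y:\,L(x,y)>r}e^{-tH}(x,y)\le e^{-t}.$$
Let $m(x)=P_t(x,Z\setminus B(x,r))$. The kernel $\pi(x)e^{-tH}(x,y)$ is symmetric, and $2\phi(x)\phi(y)\le\phi(x)^2+\phi(y)^2$. It follows that
$$\int m\,d\tilde\pi\le e^{\lambda_1t-t}\le e^{-t/3}.$$

Apply Lemma 2 to $\tilde\pi$ and $r$. Put $R=(D+2)r$ and $F=Z\setminus B(y_0,R)$. For $x\in F$,
$$\|P_t\Phi(x)\|\ge\langle w_x,P_t\Phi(x)\rangle\ge\frac1{6k}-2m(x).$$
Since $\int\|P_t\Phi\|\,d\tilde\pi\le e^{-t/3}$, we get $\tilde\pi(F)\le18k\,e^{-t/3}=1/9$.

To return to $\pi$, let $\bar\phi=\int\phi\,d\pi$. Then $\bar\phi^2\ge8/9$ and
$$\bar\phi\sqrt{\pi(F)}\le\|\phi1_F\|+\|\phi-\bar\phi\|\le\tfrac23 .$$
Hence $\pi(F)\le1/2$.

The function $f=\sqrt{(L(\cdot,y_0)-R)_+}$ is admissible and vanishes off $F$. By (4) and (5), $\|f\|^2\le s_0$. Consequently
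$$\iint L\,d\pi\,d\pi\le2L(y_0,\pi)\le2(R+s_0)\le CD\log(2k)\,s_0 .\qquad□$$

**Theorem 1.** *If $\mathcal Y$ has a $D$-calibrated convex surrogate of dimension $k$, then $A(\mathcal Y)\le CD\log2k$.*

*Proof.* We use the duality between average distortion and Poincaré inequalities, as in [18]. Let $\pi$ have full support on a finite set $Z$. The matrices $d(x,y)=\|f(x)-f(y)\|^2$ of Hilbert space valued maps form a closed convex cone. Let $v$ be the maximum of $\sum\pi(x)\pi(y)d(x,y)$ on this cone, subject to $d(x,y)\le L(x,y)$ for $x\ne y$.

The point $d=0$ satisfies the constraints strictly. So there are symmetric Lagrange multipliers $a\ge0$ such that, throughout the cone,
$$\sum\pi(x)\pi(y)d(x,y)+\sum a(x,y)\big(L(x,y)-d(x,y)\big)\le v .$$
Taking $d=0$ gives $\sum aL\le v$. Multiplying $d$ by large scalars gives (4). Lemma 3 now yields $\iint L\,d\pi\,d\pi\le CD\log(2k)\,v$, as required.

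The feasible set is compact, so the same bound holds by approximation when $\pi$ does not have full support. □

Taking $\mathcal Y=U$ to be a normed space, $c(u,y)=\|u-y\|$ and $\mathcal T$ the identity recovers Naor's theorem. Since $A(\ell_\infty^k)$ has order $\log k$ [18], the logarithm in Theorem 1 cannot be removed.

For the converse, we use average embeddings to discard candidate labels in stages, as in data-dependent hashing [3], and then encode all the stages in one convex cost. The difficulty is that decisions are discontinuous. We avoid the discontinuities with random thresholds, as in [14], and reduce their number by an argument like Newman's [19].

**Theorem 2.** *If $\mathcal Y$ has $n$ points, it has a smooth, strictly convex, $1250A(\mathcal Y)$-calibrated surrogate of dimension at most $C\log^{14}n$.*

*Proof.* Write $A=A(\mathcal Y)$ and $\kappa=1/(192A)$. Since $\mathcal Y$ embeds isometrically in $\ell_\infty^n$, Theorem 1 gives $A\le C\log n$. For a probability $\mu$, let $x^*$ minimize $L(\cdot,\mu)$.

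*Step 1: a map for each set of candidates.* Let $V\subset\mathcal Y$ be nonempty. Let $\rho$ be the least radius for which some ball $B(y_V,\rho)$, with $y_V\in V$, contains more than half of $V$. Put $W=V\cap B(y_V,4\rho)$.

The Johnson–Lindenstrauss lemma [15] maps $n$ points of Hilbert space into dimension $C\log n$, multiplying squared distances by factors in $[\frac12,1]$. So there is an admissible $f$ on $\mathcal Y$, in that dimension, for which the mean of $|f(x)-f(y)|^2$ over $W\times W$ is at least $1/(2A)$ times the mean of $L$. Set
$$F_V=\big(f,\sqrt{L(\cdot,y_V)}\big),\qquad\text{so that}\quad|F_V(x)-F_V(y)|^2\le2L(x,y).$$

We claim that if $V'\subset V$, $|V'|>(1-\kappa)|V|$ and $b=\operatorname{diam}F_V(V')$, then
$$L(x,y_V)\le26Ab^2\qquad\text{for all }x\in V'.\tag{6}$$
The set $V'$ meets $B(y_V,\rho)$, so $\sqrt{L(x,y_V)}\le\sqrt\rho+b$ on $V'$. It suffices to prove $\rho\le12Ab^2$, and for this we may assume $b<\sqrt\rho$. Then $V'\subset W$, so $|W|>\frac34|V|$.

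By minimality of $\rho$, an open ball of radius $\rho$ centered in $V$ contains at most $|V|/2\le\frac23|W|$ points of $W$. The mean of $L$ over $W\times W$ is therefore at least $\rho/3$. The pairs outside $V'\times V'$ make up a fraction at most $2\kappa$ of $W\times W$, and each has $|f(x)-f(y)|^2\le8\rho$. Hence
$$\frac\rho{6A}\le b^2+16\kappa\rho=b^2+\frac\rho{12A},$$
which proves the claim.

*Step 2: a decision tree.* A *vote* on a set $S\subset\mathcal Y$ has the answer yes or no. Yes is *valid* for $\mu$ if $\mu(S)\ge\frac13$, and no is valid if $\mu(S)\le\frac23$.

For a real function $h$ on $\mathcal Y$, binary search over its sublevel sets uses at most $\lceil\log_2n\rceil$ votes. With valid answers it finds a number $z$ such that $\mu(h\le z)\ge\frac13$ and $\mu(h\ge z)\ge\frac13$. Then $(z-h(x^*))^2\le3\int(h-h(x^*))^2d\mu$. Applying this to each coordinate of $F_V$ produces a vector $z$ with
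$$|z-F_V(x^*)|^2\le6L^*(\mu).$$

Start with $V=\mathcal Y$. In each round, record $y_V$, compute $z$, and delete the $\lceil\kappa|V|\rceil$ points of $V$ whose images are farthest from $z$. After at most $1+\kappa^{-1}\log n$ rounds nothing remains.

Consider the round in which $x^*$ is deleted, and let $V'$ consist of $x^*$ and the survivors. Then $|V'|>(1-\kappa)|V|$. If the answers are valid, $b^2\le24L^*(\mu)$, and (6) gives
$$L(y_V,\mu)\le625A\,L^*(\mu).\tag{7}$$

After padding, we have a binary tree of votes of depth $q$, with $\log_2n\le q\le C\log^4n$, and a list of $q$ labels at each leaf. The tree does not depend on $\mu$. Every path of answers valid for $\mu$ ends at a list containing a label that satisfies (7).

*Step 3: thresholds.* A vector $\tau\in[\frac25,\frac35]^q$ determines a valid path for $\mu$: at step $i$, answer yes exactly when $\mu(S)>\tau_i$. Call $\tau$ *$\alpha$-clear* for $\mu$ if $|\mu(S)-\tau_i|>\alpha$ at each step of this path.

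Put $\gamma=1/(80q)$. For a fixed probability, a uniformly random $\tau$ fails to be $4\gamma$-clear with probability at most $40q\gamma=\frac12$, because $\tau_i$ is independent of the set reached at step $i$.

Let $s=\lceil Cq^2\log2q\rceil$ and $m=\lfloor s\log_2n\rfloor+1$, with $C$ so large that $2mq\,e^{-2s\gamma^2}<1$. There are at most $n^s$ empirical measures of $s$ points, and $n^s2^{-m}<1$. So we can fix $\tau^1,\dots,\tau^m$ such that, for every such empirical measure, some $\tau^j$ is $4\gamma$-clear.

Now let $\mu$ be arbitrary. Its $m$ paths involve at most $mq$ sets. By Hoeffding's inequality, some empirical measure $\nu$ of $s$ points is within $\gamma$ of $\mu$ on all of them. If $\tau^j$ is $4\gamma$-clear for $\nu$, induction shows that it gives the same path for $\mu$ and for $\nu$. Thus for every $\mu$, some $\tau^j$ is $3\gamma$-clear.

*Step 4: the cost.* Let $k=2mq\le C\log^{14}n$ and $U=[0,1]^k$. Divide the coordinates into $m$ consecutive blocks of length $2q$, one for each $\tau^j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-\gamma]$ and to 1 on $[\gamma,\infty)$.

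Within block $j$, number the coordinates $u_1,\dots,u_{2q}$. Descend the tree at random, answering yes at step $i$ with probability $\chi(u_i-\tau^j_i)$. For $i\le q$, let $g_i(u,y)$ be the probability that $y$ lies in the set voted on at step $i$. Let $g_{q+i}(u,y)$ be the expectation of $L(x_i,y)/\operatorname{diam}\mathcal Y$, where $x_i$ is the $i$th label at the leaf reached.

Numbering all coordinates from 1 to $k$ again, we have smooth functions $g_i$ with values in $[0,1]$, and $g_i$ depends only on $y$ and $u_1,\dots,u_{i-1}$. Define
$$c(u,y)=\sum_{i=1}^kw_i\big(u_i-g_i(u,y)\big)^2 .$$
Let $\ell$ be the least distance between distinct labels, and fix $\epsilon>0$ with $2\epsilon\le\gamma$ and $16\epsilon\operatorname{diam}\mathcal Y\le\ell$. Let $M$ bound the norms of the gradients and Hessians of all the squares on $U$.

Take $w_1=1$ and choose the other weights in order. Suppose the first $i-1$ terms have total Hessian at least $\alpha I$ in their variables, for every $y$, with $\alpha>0$. The next square has second derivative 2 in $u_i$. The new Hessian form at $(v,v_i)$ is therefore at least
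$$(\alpha-w_iM)|v|^2-2w_iM|v||v_i|+2w_iv_i^2 .$$
This is positive definite for small $w_i>0$. We also require $w_iM\le\epsilon w_l/k$ for every $l<i$.

The resulting cost is strictly convex, and $\partial_ic(u,\mu)$ differs from $2w_i(u_i-g_i(u,\mu))$ by at most $\epsilon w_i$. If $u_i-g_i(u,\mu)>\epsilon$, then $u_i>0$ and decreasing $u_i$ lowers the cost. The opposite case is symmetric. So $|u_i-g_i(u,\mu)|\le\epsilon$ at the unique minimizer. Every minimizing sequence converges to that point and eventually satisfies
$$|u_i-g_i(u,\mu)|\le2\epsilon\qquad\text{for all }i.\tag{8}$$

*Step 5: the link.* Call block $j$ *readable* if each of its first $q$ coordinates is at distance at least $\gamma$ from its threshold. The descent is then deterministic, and we regard the last $q$ coordinates of the block as scores for the labels at its leaf. Let $\mathcal Tu$ be the first label of lowest score among all readable blocks, or a fixed label if no block is readable.

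Assume (8). In a readable block, the score of a label $x$ is within $2\epsilon$ of $L(x,\mu)/\operatorname{diam}\mathcal Y$. If $\tau^j$ is $3\gamma$-clear for $\mu$, induction on the steps shows that block $j$ is readable and follows the path of $\mu$. Steps 2 and 3 now give
$$L(\mathcal Tu,\mu)\le625A\,L^*(\mu)+\ell/4 .$$
If $\mathcal Tu\ne x^*$, then $\ell\le L(\mathcal Tu,x^*)\le2L(\mathcal Tu,\mu)$, so $L(\mathcal Tu,\mu)\le1250A\,L^*(\mu)$. The same bound is clear when $\mathcal Tu=x^*$. □

We turn to normalized surrogates, whose dimension may be infinite. Here the embedding is explicit. A label $x$ is sent to the regularized minimizer of the cost against an adversary who pays for moving $x$. The stability of regularized minimizers is a familiar tool [4]. What we add is that the minimax theorem makes this point nearly optimal for a distribution near $x$.

**Lemma 4.** *If a normalized surrogate localizes from $r$ to $R$ with margin $\delta$, there is $f:\mathcal Y\to U$ with*
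$$\|f(x)-f(x')\|^2\le\frac{8L(x,x')}{\delta r}\quad\text{for all }x,x',\qquad\|f(x)-f(x')\|>\delta\quad\text{if }L(x,x')>2R .$$

*Proof.* Subtracting $\inf_Uc(\cdot,y)$, assume $0\le c\le2$. Put $\lambda=\delta/4$ and
$$F_x(u)=\sup_{y\in\mathcal Y}\Big[c(u,y)-\frac2rL(x,y)\Big]+\lambda\|u\|^2 .$$
This continuous, strongly convex function has a unique minimizer $f(x)\in U$, and
$$F_x(u)\ge F_x(f(x))+\lambda\|u-f(x)\|^2 .$$
We have $|F_x-F_{x'}|\le2L(x,x')/r$. Adding the inequalities for $x$ and $x'$ gives $2\lambda\|f(x)-f(x')\|^2\le4L(x,x')/r$, which is the first assertion.

The bracket is nonnegative at $y=x$ and negative outside $B(x,r)$. So $F_x(u)=\sup_\mu G(u,\mu)$, where $\mu$ ranges over the probabilities on $B(x,r)$ and
$$G(u,\mu)=c(u,\mu)-\frac2rL(x,\mu)+\lambda\|u\|^2 .$$
The set $U$ is weakly compact. The function $G$ is convex and weakly lower semicontinuous in $u$, and affine in $\mu$. By Fan's minimax theorem [8], $\sup_\mu\min_uG=F_x(f(x))$. Hence some $\mu$ satisfies $\min_uG(u,\mu)\ge G(f(x),\mu)-\delta/4$, and so
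$$e(f(x),\mu)\le\lambda+\delta/4=\delta/2 .$$
Every $u\in U$ within $\delta/2$ of $f(x)$ therefore has $L(\mathcal Tu,x)\le R$. If $\|f(x)-f(x')\|\le\delta$, applying this to the midpoint gives $L(x,x')\le2R$. □

Write $L_\Delta=\min(L,\Delta)$ for the loss clipped at $\Delta$.

**Theorem 3.** *(a) Let $D\ge1$ and $0<\delta\le1$. Suppose that for every $\Delta>0$ some normalized surrogate satisfies, for all $u$ and $\mu$,*
$$e(u,\mu)\le\delta\quad\Longrightarrow\quad L_\Delta(\mathcal Tu,\mu)\le D\,L_\Delta^*(\mu)+\Delta/4 .$$
*Then $\theta(\mathcal Y)\le64D/\delta^3$.*

*(b) If $\theta=\theta(\mathcal Y)$ is finite, then for every $\Delta>0$ there is a least squares surrogate with a Borel link such that, for all $u$ and all Borel probabilities $\mu$,*
$$L_\Delta(\mathcal Tu,\mu)\le65\,\theta\,L^*_\Delta(\mu)+64\,\Delta\,e(u,\mu).\tag{9}$$
*In particular, the hypothesis of (a) holds with $D=65\theta$ and $\delta=1/256$.*

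*Proof.* For (a), put $r=\Delta/(4D)$. If $\mu$ is carried by $B(x,r)$ and $e(u,\mu)\le\delta$, then
$$L_\Delta(\mathcal Tu,x)\le r+Dr+\Delta/4<\Delta .$$
So the surrogate localizes from $r$ to $\Delta$. The map of Lemma 4, multiplied by $\sqrt{\delta r/8}$, is admissible. It gives squared distance at least $\delta^3\Delta/(32D)$ to every pair with $L>2\Delta$. Since $\Delta$ is arbitrary, (a) follows.

For (b), put $R_j=2^{-j}\Delta$ and $s_j=R_j/(2\theta)$ for $j\ge1$. Choose admissible maps $f_j$ with $\|f_j(x)-f_j(y)\|^2\ge s_j$ whenever $L(x,y)>R_j$. The Gaussian kernel is positive definite, so there are unit vectors $\phi_j(x)$ with
$$\langle\phi_j(x),\phi_j(y)\rangle=\exp\big(-\|f_j(x)-f_j(y)\|^2/s_j\big).$$
Each $\phi_j$ is uniformly continuous, and $\|\phi_j(x)-\phi_j(y)\|\ge1$ when $L(x,y)>R_j$. Take the least squares cost with $\Phi=(2^{-j/2}\phi_j)_{j\ge1}$, and write $u=(2^{-j/2}u_j)_{j\ge1}$.

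Say that $x$ *passes test $j$* if $\|u_j-\phi_j(x)\|<\frac12$. This is an open condition, and two labels that pass test $j$ are within $R_j$ of each other. Fix a dense sequence in $\mathcal Y$ and a label $x_0$. Let $x_i$ be the first member of the sequence that passes tests $1,\dots,i$, or let $x_i=x_{i-1}$ if there is none. The $x_i$ form a Cauchy sequence, and $\mathcal Tu=\lim x_i$ defines a Borel link.

Let $x\in\mathcal Y$. If $x$ passes every test, then $\mathcal Tu=x$. Otherwise let $j$ be the first test that it fails. Since $\|u_j-\phi_j(\mu)\|^2\le2^{j+2}e(u,\mu)$, we have
$$L_\Delta(\mathcal Tu,x)\le2R_j,\qquad\frac14\le2^{j+3}e(u,\mu)+2\int\|\phi_j(y)-\phi_j(x)\|^2d\mu(y).\tag{10}$$
The integrand is at most $2\min(1,L(x,y)/s_j)\le4\theta L_\Delta(x,y)/R_j$. Multiplying the second inequality by $8R_j$ gives
$$L_\Delta(\mathcal Tu,x)\le64\Delta\,e(u,\mu)+64\theta L_\Delta(x,\mu).$$
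Add $L_\Delta(x,\mu)$ and take the infimum over $x$ to obtain (9). □

The same arguments apply to a much weaker guarantee: the loss should be small when both the noise and the excess cost are small. Recall that a *uniform embedding* is an injection that is uniformly continuous and has a uniformly continuous inverse on its image.

**Theorem 4.** *If $\mathcal Y$ is bounded, the following are equivalent.*

1. *There are a normalized surrogate and a nondecreasing function $\psi$, with $\psi(t)\to0$ as $t\to0$, such that $L(\mathcal Tu,\mu)\le\psi\big(L^*(\mu)+e(u,\mu)\big)$ for all $u$ and $\mu$.*
2. *The same holds for a least squares surrogate, with a Borel link, for all Borel probabilities $\mu$.*
3. *$\mathcal Y$ embeds uniformly in a Hilbert space.*

*Proof.* Clearly 2 implies 1.

Assume 1, and choose $r_j\in(0,1]$ with $r_j+\psi(2r_j)\le2^{-j}$. The surrogate localizes from $r_j$ to $2^{-j}$ with margin $r_j$. Lemma 4 gives uniformly continuous maps $f_j$ into the unit ball, and $f_j$ separates by $r_j$ every pair with $L>2^{1-j}$. So $(2^{-j}f_j)_{j\ge1}$ is a uniform embedding.

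Assume 3, and let $f$ be the embedding. Repeat the construction of Theorem 3(b) with $\Delta=\operatorname{diam}\mathcal Y$ and every $f_j=f$, taking for $s_j$ a positive lower bound for $\|f(x)-f(y)\|^2$ on the pairs with $L>R_j$. Then (10) still holds.

Each $\phi_j$ is bounded and uniformly continuous. So, given $J$, the second inequality in (10) fails for all $j\le J$ once $e(u,\mu)+L(x,\mu)$ is below a positive number depending only on $J$. In that case $L(\mathcal Tu,\mu)\le R_J+L(x,\mu)$. Hence
$$\psi(t)=\sup\{L(\mathcal Tu,\mu):L^*(\mu)+e(u,\mu)\le t\}$$
tends to zero with $t$. □

## 4 Applications

We now restore the objects. Let $\Omega$ be a probability space, and let $\mu_\omega$ be the conditional law of the label given $\omega$, a measurable family of Borel probabilities.

**Corollary 1.** *Let $f_j:\Omega\to U$ be measurable, with $E\,e(f_j(\omega),\mu_\omega)\to0$. For finite $\mathcal Y$ and the surrogate of Theorem 2,*
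$$\limsup_jE\,L(\mathcal Tf_j(\omega),\mu_\omega)\le1250A(\mathcal Y)\,E\,L^*(\mu_\omega).$$
*For the surrogate of Theorem 3(b), the same holds for $L_\Delta$, with factor $65\theta(\mathcal Y)$.*

*Proof.* In the first case Lemma 1 gives, for each $\epsilon>0$,
$$L(\mathcal Tu,\mu)\le1250A(\mathcal Y)L^*(\mu)+\epsilon+\eta^{-1}e(u,\mu)\operatorname{diam}\mathcal Y .$$
Integrate this and let $j\to\infty$, then $\epsilon\to0$. In the second case integrate (9). □

Conversely, a guarantee of this kind with factor $D$ implies $D$-calibration, by taking $\Omega$ to be a single point. Likewise, an exact comparison inequality $L(\mathcal Tu,\mu)-L^*(\mu)\le\psi(e(u,\mu))$ for a normalized surrogate implies condition 1 of Theorem 4. Our obstructions therefore apply to the customary notions of consistency.

## 5 Classification

Suppose that $\mathcal Y$ has $n$ classes. Theorems 1 and 2 give the following statement.

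**Corollary 2.** *Inequality (1) holds for every $k\ge C\log^{14}n$. Every exactly calibrated convex surrogate for $L$ has dimension at least $\frac12e^{A(\mathcal Y)/C}$.*

Thus lower bounds on average distortion are also lower bounds for surrogates. For instance, let $\mathcal Y$ be a connected regular graph, with normalized spectral gap $\gamma$ and mean distance $\bar L$. Under an admissible map the mean squared distance is at most $1/\gamma$, so $A(\mathcal Y)\ge\gamma\bar L$.

**Example:** Let the classes be the nonempty subsets of the Hamming cube $\{0,1\}^m$, with the Hausdorff distance as loss. Following Khot and Naor [16], consider the cosets of a linear code of dimension $\lceil m/2\rceil$ whose dual has minimum distance at least $m/C$.

On these cosets the Hausdorff distance is the word metric of the quotient group, generated by the coordinate vectors. The nontrivial eigenvalues of its Cayley graph are $1-2|w|/m$, for nonzero dual words $w$, so $\gamma\ge1/C$. Counting the points in a ball gives $\bar L\ge m/C$ for large $m$. Every $D$-calibrated convex surrogate for the Hausdorff loss therefore has dimension at least $\frac12e^{m/(CD)}$. □

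**Example:** Fix $2<p<\infty$. Then $A(\ell_p)$ is finite [18, Remark 3 and Proposition 6]. So any $n$ classes in $\ell_p$ have a convex surrogate of dimension $O(\log^{14}n)$ whose factor depends only on $p$. □

## 6 Regression Analysis in Normed Spaces and Groups

Let $\mathcal Y$ be a separable Banach space, with the loss $\min(\|x-y\|,1)$. Aharoni, Maurey and Mityagin [1] proved that such a space embeds uniformly in Hilbert space exactly when it is linearly isomorphic to a subspace of $L_0$, the space of measurable functions with convergence in measure. By Theorem 4, this is also the criterion for a normalized surrogate with a distribution-free guarantee at low noise.

**Example:** For $1\le p\le2$, the square root of the $\ell_p$ distance is a Hilbert space distance, so (9) holds with $\theta=1$. For $2<p<\infty$, the space $\ell_p$ does not embed uniformly in Hilbert space [1]. No normalized surrogate for its clipped loss then has a comparison inequality, however weak. Comparison with the preceding example shows that dimension and norm are different resources. □

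**Example:** Give the $m\times m$ matrices the trace norm. By [2, Corollary 1.5], a randomized $s$-bit sketch that distinguishes distance at most $r$ from distance greater than $\alpha r$ must have $s\alpha\ge\sqrt m/(C\log m)$. The signs of a fixed number of Gaussian linear functionals of one map $\phi_j$ from Theorem 3(b) form such a sketch, with $\alpha=100\theta$. Hence surrogates as in Theorem 3(a) must satisfy $D/\delta^3\ge\sqrt m/(C\log m)$. □

Hantler ends [12] by pointing to regression in locally compact groups. We can describe what happens on such a group at large scales. Let $\mathcal Y$ be a locally compact group with a proper left-invariant metric defining its topology. Call a normalized surrogate *invariant* if some continuous orthogonal representation $\varrho$ preserves $U$ and satisfies $c(\varrho(g)u,gy)=c(u,y)$.

A *coarse embedding* in Hilbert space is a map $b$ for which $\|b(x)-b(y)\|$ lies between two nondecreasing functions of $L(x,y)$ that tend to infinity. The group has the *Haagerup property* if $b$ can be chosen continuous with $b(gh)=b(g)+\varrho(g)b(h)$, for some continuous orthogonal representation $\varrho$ [5].

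**Corollary 3.** *The group $\mathcal Y$ embeds coarsely in Hilbert space if and only if there is $\delta>0$ such that, for every $r$, some normalized surrogate localizes from $r$ to a finite radius with margin $\delta$. These surrogates can be chosen invariant if and only if $\mathcal Y$ has the Haagerup property. In both cases least squares suffices.*

*Proof.* Suppose the surrogates exist. For $j\ge1$ let $f_j$ be the map of Lemma 4 for $r=4^j$, with corresponding radius $R_j$. Put $b(x)=(f_j(x)-f_j(1))_j$. Then
$$\delta^2\,\#\{j:2R_j<L(x,y)\}\ \le\ \|b(x)-b(y)\|^2\ \le\ \frac{8L(x,y)}{3\delta},$$
so $b$ is a continuous coarse embedding. In the invariant case, uniqueness of the minimizer in Lemma 4 gives $f_j(g)=\varrho_j(g)f_j(1)$. Thus $b$ satisfies the cocycle identity for $\bigoplus_j\varrho_j$.

Conversely, let $b$ be a coarse embedding. Take unit vectors $\Phi(x)$ with inner products $\exp(-t\|b(x)-b(y)\|^2)$. Given $r$, choose $t>0$ so that $\|\Phi(x)-\Phi(y)\|\le\frac15$ when $L(x,y)\le r$. Then choose $R$ so that $\|\Phi(x)-\Phi(y)\|\ge1$ when $L(x,y)>R$.

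Use the least squares cost, and let $\mathcal Tu$ satisfy $\|u-\Phi(\mathcal Tu)\|<\frac12$ whenever this is possible. If $\mu$ is carried by $B(x,r)$ and $e(u,\mu)\le\frac1{100}$, then $\|u-\Phi(x)\|\le\frac25$, so $L(\mathcal Tu,x)\le R$. If $b$ is a continuous cocycle, the inner products are continuous and left invariant. Then $\varrho(g)\Phi(y)=\Phi(gy)$ defines the required representation on the closed span of the $\Phi(y)$. □

**Example:** The group $SL_3(\mathbb R)$ has a cocompact amenable subgroup, so it embeds coarsely. It is noncompact and has property (T), so it lacks the Haagerup property. It therefore has surrogates as in Corollary 3, but they cannot all be invariant. The finitely generated groups containing isometric copies of expanders [20] have no such family at all. □

## 7 Conclusion

A convex surrogate for a metric loss carries an embedding of the labels in Hilbert space. Small dimension forces an embedding on average, and bounded norm with a uniform margin forces one that separates all distant pairs. In turn, these embeddings yield surrogates whose factors match the lower bounds to the extent stated in (1) and Theorem 3. We have not tried to optimize the exponent 14 in Theorem 2, and we do not know the best power of $\delta$ in Theorem 3(a).
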